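# Long memory from lag-one constraints in Maximum Entropy time series

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory a Maximum Entropy time series can have when its constraints are polynomial and involve only lags zero and one. For one real series, we prove that every stationary Gibbs chain whose potential is a polynomial bounded below mixes exponentially fast, whatever the degree. For several series, constraints of order four already produce long memory. For every rational $\kappa>0$ we construct a vector series, of dimension depending on $\kappa$, which is the unique entropy maximiser for its finite moments of order at most four at lags zero and one. One of its components has autocovariance asymptotic to a positive multiple of $t^{-\kappa}$. Its nearest-neighbour quartic Hamiltonian lies at a first-order phase transition. The construction rests on an exact representation of positive rational densities as marginals of quartic Boltzmann weights.

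## I. Introduction

The Maximum Entropy principle [1] turns a short list of measurements into a statistical model. For time series, the classical example is Burg's theorem [2]: finitely many autocovariances select a Gaussian autoregression, whose correlations decay exponentially. For binary series, a lag-one constraint likewise selects an Ising chain [3].

Marcaccioli and Livan [4] moved beyond Gaussian models by constraining the fourth moment and the lag-one correlation of the squares. This gives a quartic Hamiltonian on a one-dimensional lattice, which they treat as a perturbation of the Spherical Model. They propose richer Hamiltonians and multiple series as ways to improve the method. One would especially like to capture the slowly decaying correlations seen in financial data, for which current Maximum Entropy models use constraints at many time scales [5].

There is a good reason to expect lag-one constraints to fail at this task. If the potential grows at least quadratically in every direction, the transfer operator is compact. The Jentzsch–Perron theorem then excludes both slow decay and phase transitions, as explained by Cuesta and Sánchez [6]. One-dimensional transitions do occur without compactness. The examples reviewed in [6] use forbidden configurations, walls or Morse potentials, Spitzer's example [7] has countably many states, and Lucas [8] recently gave a local model with symmetry breaking at every temperature. Moment constraints are more restrictive: the Hamiltonian must be a polynomial, and the constrained moments must be finite. We know of no earlier example of long memory under these two requirements.

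In the present work we show that the answer depends on the number of series. With one series and a lag-one polynomial potential bounded below, decay is exponential even without compactness. With sufficiently many series, quartic potentials produce power laws with any positive rational exponent. The slow decay comes from a broad distribution of trapping times, as in Bouchaud's trap model [9]. Our contribution is to realise such traps exactly with a quartic Hamiltonian while keeping the moments finite.

We first state the results (Section II) and treat a single series (Section III). We then show how quartic Hamiltonians represent rational densities (Section IV), and use this to build the example (Section V). The estimates for the traps are in the Appendix.

## II. Maximum Entropy framework for lag-one constraints

Let $x_t\in\mathbb R^m$. Constraints on monomials in $(x_t,x_{t+1})$ lead to a Hamiltonian $H=\sum_tV(x_t,x_{t+1})$, where the coefficients of the polynomial $V$ are the Lagrange multipliers. A *Gibbs chain* for $V$ is a stationary Markov chain with transition density

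$$p(x,y)=e^{-V(x,y)}\,\frac{\psi(y)}{\psi(x)},\tag{1}$$

where $\psi$ is positive and measurable. This is the transfer operator form of the infinite ensemble, with the eigenvalue absorbed in the constant term of $V$.

We discard null sets of states when convenient. Since $p>0$, a Gibbs chain is aperiodic and Harris recurrent. Its stationary density $\pi$ is unique, and its non-negative superharmonic functions are almost everywhere constant [10].

**Theorem 1.** *Let $m=1$ and let $V$ be a polynomial bounded below. Every Gibbs chain for $V$ is exponentially $\beta$-mixing. In particular, $\mathrm{Cov}(f(x_0),g(x_t))$ decays exponentially whenever $f(x_0)$ and $g(x_0)$ have finite moments of some order greater than two.*

**Theorem 2.** *Let $\kappa>0$ be rational and let $k\ge4$. There exist a dimension $m$, a polynomial $V$ of degree four that is bounded below, and a Gibbs chain $X$ for $V$ with $\psi=1$, such that:*

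*(a) $\mathbb E|X_0|^k<\infty$.*

*(b) $X$ is the unique maximiser of the entropy rate among stationary processes with the same moments of order at most four in $(x_0,x_1)$.*

*(c) One coordinate $s_t$ has mean zero and $\mathbb E\,s_0s_t\sim Bt^{-\kappa}$, with $B>0$.*

*(d) For a pair of coordinates $v_t\in\mathbb R^2$, the excess free energy*

$$F_T(\lambda)=-\frac1T\ln\mathbb E\exp\Big(-\lambda\sum_{t=1}^T|v_t|^2\Big)$$

*is finite for $\lambda>-1$. It tends to zero for $\lambda\ge0$, and is at most $\lambda\,\mathbb E|v_0|^2<0$ for $-1<\lambda<0$.*

For $\kappa<1$, part (c) is long memory with Hurst exponent $1-\kappa/2$. By part (d), every limit of $F_T$ has a kink at zero. Degree four is the lowest possible, since a cubic cannot be bounded below and quadratic constraints fall under Burg's theorem.

Part (b) will follow from a version of the argument in [2], which also covers the finite rings used in [4]. We write $S$ for differential entropy.

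**Lemma 3.** *Let $X$ be a Gibbs chain with $\psi=1$, $\deg V\le4$ and finite fourth moments. Its entropy rate is $h=\mathbb EV(X_0,X_1)$. Let $P_T$ be laws of $(x_1,\dots,x_T)$ under which windows of equal length have equal laws. Suppose that their moments of order at most four in $(x_1,x_2)$ converge to those of $X$. Then $\limsup S(P_T)/T\le h$. If $S(P_T)/T\to h$, the laws of finite windows and the autocovariances converge to those of $X$.*

*Proof.* Put $D_t=\mathbb EV(x_1,x_2)-S(x_{t+1}\mid x_1,\dots,x_t)$. This is the mean relative entropy of the conditional law of $x_{t+1}$ with respect to $p(x_t,\cdot)$. It is non-negative and non-decreasing in $t$, and

$$S(P_T)=S(x_1)+(T-1)\,\mathbb EV(x_1,x_2)-\sum_{t<T}D_t .$$

The second moments bound $S(x_1)$ from above, which gives the inequality. For $X$ itself, $D_t=0$ and $S(X_1)\ge h$, so the entropy rate is $h$.

If $S(P_T)/T\to h$, monotonicity forces $D_t\to0$ for each fixed $t$. By Pinsker's inequality, each window is then close in total variation to a chain with kernel $p$ started from the law of $x_1$. These initial laws are tight. Since $p$ is continuous, their weak limits are invariant, and hence equal $\pi$. Bounded fourth moments give convergence of the covariances. ∎

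A randomly rotated segment of $X$ meets the constraints on a ring up to $O(1/T)$, and has entropy at least $Th$. The bound is therefore attained on rings. All rotation-invariant ensembles that asymptotically meet the constraints and maximise the entropy per site converge to $X$.

## III. Hamiltonians for a single series

We now prove Theorem 1. Write $K=e^{-V}$ for both the kernel and its integral operator, so that $K\psi=\psi$. Put $[x]=1+|x|$.

Time reversal preserves the mixing coefficients. It gives a Gibbs chain for $V(y,x)$, with $\pi/\psi$ in place of $\psi$. We may thus assume that $V$ has degree $n$ in $y$ and degree at least $n$ in $x$. If $n=0$, the series is independent. Otherwise, write the degree in $x$ as $\mu n$, with $\mu\ge1$, and let $\alpha(x)$ be the coefficient of $y^n$.

The Remez inequality [11] implies that a polynomial $f=\sum_{j\le n}f_jy^j$ satisfies

$$\big|\{|y|\le Y:\ |f(y)|\le M\}\big|\le CY\Big(\frac{M}{\max_j|f_j|Y^j}\Big)^{1/n}.\tag{2}$$

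Apply this to $V(x,\cdot)-\inf V$ and integrate against $e^{-M}dM$. For $Y\ge1$ we obtain

$$\int_{-Y}^YK(x,y)\,dy\le CY[x]^{-\mu},\qquad K1(x)\le C|\alpha(x)|^{-1/n}.\tag{3}$$

For $\omega_0(y)=[y]^{-1/2}$, summation over dyadic $Y$ then gives

$$K\omega_0(x)\le C\sqrt{[x]^{-\mu}K1(x)}.\tag{4}$$

The following criterion needs no information about $\psi$.

**Lemma 4.** *Let $\omega>0$ be bounded away from zero on bounded sets, with $[x]^\mu\omega(x)\to\infty$ as $|x|\to\infty$. Suppose that $\omega$ and $K\omega$ are bounded on a compact set $\Lambda$ of positive measure, and that $K\omega\le\omega/4$ outside $\Lambda$. Then the conclusion of Theorem 1 holds.*

*Proof.* Let $K\omega\le b$ on $\Lambda$, and put $E=\{x\in\Lambda:\psi(x)>M\}$. By (3), $K1_E\le C\min(|E|,[x]^{-\mu})$. For large $M$ we therefore have $K1_E\le\omega/(16b)$, and $\Lambda'=\Lambda\setminus E$ has positive measure. The function $\omega'=\omega+4b1_E$ then satisfies $K\omega'\le\omega'/2$ outside $\Lambda'$.

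Since $\psi=K\psi$ is bounded away from zero on compact sets, so is $p$ on $\Lambda'\times\Lambda'$. Thus $\Lambda'$ is a small set.

The function $W=\omega'/\psi$ satisfies $pW\le W/2$ outside $\Lambda'$. On $\Lambda'$, $W$ is bounded away from zero and $pW$ is bounded. The return time $\tau$ to $\Lambda'$ is finite by recurrence, and optional stopping gives $\mathbb E_x[2^{\tau-1}W(x_\tau)]\le pW(x)$. Hence $\sup_{x\in\Lambda'}\mathbb E_x2^\tau<\infty$.

For an irreducible aperiodic chain, this bound on a small set implies geometric ergodicity [10, Theorem 15.0.1]. Geometric ergodicity implies exponential $\beta$-mixing, and Davydov's inequality gives the covariance bound [12]. ∎

There are four cases. When we apply the lemma, $\Lambda$ is a large interval with small neighbourhoods of the singularities of $\omega$ removed.

**Case 1: $\mu>1$.** Take $\omega=[y]^{-\nu}$ with $1<\nu<\mu$. By (3), $K\omega\le C[x]^{-\mu}$, and Lemma 4 applies.

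In the remaining cases $\mu=1$, so $\deg\alpha\le n$.

**Case 2: $\alpha$ is not constant and has no real root of multiplicity $n$.** Let $y_i$ be its real roots. Choose $(n-1)/(2n)<\nu<1/2$ and set

$$\omega(y)=\omega_0(y)+\sum_i|y-y_i|^{-\nu}\,1_{\{|y-y_i|\le1\}}.$$

Split each singular integral at $|y-y_i|=[x]^{-1}$. Equations (3) and (4) give

$$K\omega(x)\le C[x]^{-1/2}|\alpha(x)|^{-1/(2n)}+C[x]^{\nu-1}.$$

Thus $K\omega/\omega\to0$ at infinity and at each root, and Lemma 4 applies.

**Case 3: $\alpha$ has a real root of multiplicity $n$.** After translating both variables, $\alpha=\alpha_0x^n$. Let $\omega_1$ and $\omega_2$ be the restrictions of $|y|^{-1/2}$ to $|y|\le1$ and $|y|>1$. Then

$$I(x):=|x|^{1/2}K(\omega_1+\omega_2)(x)=\int e^{-V(x,u/x)}|u|^{-1/2}\,du .$$

As a polynomial in $u$, $V(x,u/x)$ has the fixed leading coefficient $\alpha_0$. Its Boltzmann weight is bounded and, by (2), has bounded integral. So $I$ is bounded, and the regions $|u|<\epsilon$ and $|u|>1/\epsilon$ contribute $O(\sqrt\epsilon)$ uniformly. In particular, $|x|^{1/2}K\omega_2\to0$ at infinity and $|x|^{1/2}K\omega_1\to0$ at zero.

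Suppose that $V$ contains a monomial $x^iy^j$ with $i\ne j$. The coefficient of $u^j$ diverges as $|x|\to\infty$ if $i>j$, and as $x\to0$ if $i<j$. In that limit $I\to0$, by (2). For $\omega=\lambda\omega_1+\omega_2$, the ratio $K\omega/\omega$ is at most $\lambda I+o(1)$ at infinity and $I/\lambda+o(1)$ at zero. Lemma 4 applies with $\lambda$ large if $i>j$, and with $\lambda$ small if $i<j$.

Otherwise $V$ is a polynomial in $xy$, and $K^2$ commutes with dilations. Then $\psi(\lambda x)/\psi(x)$ is harmonic for the two-step chain, and so is constant. The two-step chain therefore commutes with dilations. Its unique stationary law would be dilation invariant, which is impossible. No Gibbs chain exists for such a potential.

**Case 4: $\alpha$ is constant.** A polynomial shift $g$ gives

$$V(x,g(x)+u)-\inf V=\alpha u^n+\sum_{j\le n-2}b_j(x)u^j=:f_x(u).$$

If $\{f_x\le M\}$ has measure at least $\delta$, it contains an interval of length $\delta/n$. All derivatives of $f_x$ at the midpoint $u_0$ are then bounded in terms of $M$ and $\delta$. The derivative of order $n-1$ is $n!\,\alpha u_0$, so $u_0$ is bounded, and hence so are all the $b_j(x)$.

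If some $b_j$ is not constant, it follows that $|\{f_x\le M\}|\to0$ as $|x|\to\infty$. This measure is at most $CM^{1/n}$, so $K1\to0$ by dominated convergence. By (4), Lemma 4 applies to $\omega_0$.

Otherwise $V$ is a polynomial in $y-g(x)$. Since $\mu=1$, we have $V=f(y-\lambda x)$ with $\lambda\ne0$. If $|\lambda|=1$, then $K^2$ commutes with translations, which is excluded as in Case 3. By time reversal we may assume $|\lambda|<1$.

Now $K=bQ$, where $b$ is a constant and $Q$ is the kernel of a stable autoregression with innovation density proportional to $e^{-f}$. This kernel is geometrically ergodic, with drift function $[x]$. If $b\ge1$, then $\psi$ is superharmonic for $Q$. If $b\le1$, then $1/\psi$ is superharmonic for $p$. Either way $\psi$ is constant, so $p=Q$. This proves Theorem 1. ∎

## IV. Quartic Hamiltonians for rational densities

With several series, some coordinates can be integrated out. Gaussian integrals produce denominators. We also need numerators, together with control of the size of the extra coordinates.

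**Lemma 5.** *For all $n,e$ there is an exponent $D$ with the following property. Let $\Phi$ be a finite product of factors $P^{\pm1}$, where each $P$ is a polynomial of degree at most $e$ that is positive on $\mathbb R^n$. For every $k\ge1$ there is a polynomial $U(x,w)$, a sum of squares of polynomials of degree at most two, such that*

$$\int e^{-U(x,w)}dw=\mathrm{const}\cdot\Phi(x),\qquad \frac{\int|w|^ke^{-U}dw}{\int e^{-U}dw}\le C(1+|x|)^{Dk}.$$

*The constant $C$ and the dimension of $w$ may depend on $\Phi$ and $k$, but $D$ does not.*

*Proof.* Using separate auxiliary variables for each factor, it suffices to treat $1/P$ and $P$. The Positivstellensatz [13,14] states that

$$QP=\Sigma:=1+|G|^2,$$

where $Q$ is a sum of squares and $G$ is a vector of polynomials, with degrees bounded in terms of $n$ and $e$. Diagonalising a Gram matrix bounds the length of $G$ as well. Note that $Q>0$ and $1/P\le Q$.

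*Denominators.* We use a determinantal representation, following Valiant [15]. List the monomials of degree at most $e$ in a vector $\mathbf m(x)$, ordered by degree. Each one after the first is a variable times an earlier one. Hence $N(x)\mathbf m(x)=e_1$, for a unit triangular matrix $N$ with affine entries. Write $P=\mathbf f^{\mathrm T}\mathbf m$ and

$$M(x)=\begin{pmatrix}N(x)&-e_1\\ \mathbf f^{\mathrm T}&0\end{pmatrix}.$$

Then $\det M=P$, so $U=|M(x)w|^2$ has integral proportional to $1/P$. Under this weight, $w$ is $M^{-1}$ times a fixed Gaussian vector. Cramer's rule and $1/P\le Q$ give $\|M^{-1}\|\le C(1+|x|)^D$, with $D$ depending only on $n$ and $e$.

*Numerators.* Pad $G$ with a zero if necessary, so that its length $j$ is odd. For $u\in\mathbb R^j$, consider the positive polynomial

$$R(x,u)=|u|^2+(u\cdot G-1)^2 .$$

Substitute $u=G/\Sigma+\Sigma^{-1/2}(1+GG^{\mathrm T})^{-1/2}\zeta$. Then $R=(1+|\zeta|^2)/\Sigma$ and $du=\Sigma^{-(j+1)/2}d\zeta$. For every large integer $\nu$, it follows that

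$$P=\mathrm{const}\cdot Q^{-1}\,\Sigma^{-\nu+(j+3)/2}\int R(x,u)^{-\nu}du .\tag{5}$$

Every factor on the right is the reciprocal of a positive polynomial, of bounded degree in boundedly many variables. The first part represents each of them, with an exponent $D_1$ independent of $\nu$. Finally, $|u|\le1+|\zeta|$, and $\zeta$ has density proportional to $(1+|\zeta|^2)^{-\nu}$. Taking $\nu>j+(D_1+1)k$ gives the moment bound. ∎

Call a quotient of everywhere positive polynomials a *positive rational function*. Lemma 5 shows that every stationary Markov chain with a positive rational transition density is exactly a marginal of a quartic Gibbs chain.

We shall also need random choices between two moves. Let $N$ be even, and let $Q_i,R_i,\rho$ be positive rational functions whose degrees do not depend on $N$. Choose between normalised densities $c_iQ_iR_i^N$, $i=0,1$, with odds $1:\rho^N$. Since $\int(1+u^2/Q_i^2)^{-N}du$ is proportional to $Q_i$, this mixture is the marginal over $u\in\mathbb R$ of

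$$\frac{Y_0^N+Y_1^N}{1+\rho^N},\qquad Y_i=\frac{c_i'\,\rho^{\,i}R_i}{1+u^2/Q_i^2},\tag{6}$$

for suitable constants $c_i'>0$. Now use

$$Y_0^N+Y_1^N=\prod_{i=1}^{N/2}\Big(Y_0^2-2Y_0Y_1\cos\tfrac{(2i-1)\pi}{N}+Y_1^2\Big),$$

and the same identity for $1+\rho^N$. Each factor is positive. Thus Lemma 5 applies to (6) *with an exponent $D$ independent of $N$*. The conditional moment of $|u|$ of order $k<2N-1$ is at most $C(Q_0+Q_1)^k$.

## V. A Hamiltonian with long memory

To keep the constraints finite, we need traps whose lifetime is a very high power of their height, built from functions of bounded degree. We use a counter that repeatedly counts up to a stored integer and then overwrites the stored value with its own reading. This prevents noise from accumulating. A third coordinate remembers a sign until the counter is reset.

Write $\kappa=\gamma/q-1$, with integers $\gamma>q\ge1$, and fix an odd integer $J\ge\gamma+4q+1$. Let $N$ be a large even integer and $\ell$ a large constant. For a state $z=(a,c,s)$, put

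$$A=1+a^2,\qquad L=\ell+a^2+c^2,\qquad \phi(s)=\frac{2s}{1+s^2},$$

$$g=A^{-q}+(c/A)^{4J},\qquad \rho=\frac1{L^{-J}+L^J(a-c)^2}.$$

Let $\xi$ have density proportional to $(1+\xi^2)^{-JN}$. Let $\eta\in\mathbb R^3$ have independent components, each a sum of two independent copies of $\xi$. A step from $z$ to $z'$ uses fresh randomness and is of one of three kinds.

- **Reset**, with probability $r=g^N/(1+g^N)$. Draw $a'$ with density proportional to $A'^{\,(J-1)/2-\gamma N}$, where $A'=1+a'^2$. Set $c'=A'^{-3J}\xi_1$ and $s'=\xi_2$, with independent copies $\xi_1,\xi_2$ of $\xi$.
- **Wrap**, with probability $(1-r)\rho^N/(1+\rho^N)$. Set $z'=(c,0,\phi(s))+L^{-3J}\eta$.
- **Count**, otherwise. Set $z'=(a,c+1,\phi(s))+L^{-3J}\eta$.

**Proposition 6.** *Fix $k'\ge4$. For every sufficiently large even $N$, and then every sufficiently large $\ell$, this chain has a stationary law with finite moments of order $k'$. In the stationary chain, $\mathbb Es_0=0$ and $\mathbb Es_0s_t\sim Bt^{-\kappa}$ with $B>0$. Moreover, for some $\epsilon,C>0$ and all large $T$,*

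$$\Pr\Big(\min_{1\le t\le T}A_t\ge T^\epsilon\Big)\ge T^{-C}.\tag{7}$$

The proof is in the Appendix.

*Proof of Theorem 2.* Split each step into two choices. First choose between counting and wrapping, with odds $1:\rho^N$, and add $L^{-3J}$ times three independent copies of $\xi$. Call the result $y$. Then choose between adding a second such noise to $y$ and resetting, with odds $1:g^N$. Throughout, $L,g,\rho$ are evaluated at $z$.

Each of the four densities involved has the form $c_iQ_iR_i^N$ of Section IV. The prefactor $Q_i$ is $L^{9J}$ for a noisy move and $A'^{(7J-1)/2}$ for a reset. All degrees are independent of $N$ and $\ell$. Introduce one variable $u$ for each choice, as in (6), and append $v\in\mathbb R^2$ with conditional density proportional to $A'e^{-A'|v|^2}$.

The resulting density, given $z$, is $\Phi\,e^{-A'|v|^2}$. Here $\Phi$ is a product of the kind in Lemma 5, in the eleven variables $(z,y,z',u_1,u_2)$. Apply that lemma and set

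$$V=U+(1+a'^2)|v|^2+\mathrm{const}.$$

This is a quartic polynomial bounded below. With the right constant, $e^{-V}$ is a normalised transition density for the enlarged state $(z',y,u_1,u_2,v,w)$. Attaching the extra variables to the stationary chain of Proposition 6 gives a Gibbs chain $X$ with $\psi=1$.

We have $|y|\le C(1+|z|)(1+|\boldsymbol\xi|)$, where $\boldsymbol\xi$ is the first noise vector. Together with the bounds on $u$ and $w$, this shows that $\mathbb E|X_0|^k<\infty$ once $N$ is large and $z$ has a finite moment of order $D'k$. The exponent $D'$ does not depend on $N$ or $\ell$. We may therefore take $k'=D'k$ first, and choose $N$ and $\ell$ afterwards. This proves (a) and (c). Lemma 3, applied to segments of stationary processes, gives (b).

Finally, integrating out $v$ gives

$$e^{-TF_T(\lambda)}=\mathbb E\prod_{t=1}^T\frac{A_t}{A_t+\lambda},$$

which is finite and positive for $\lambda>-1$. For $\lambda\ge0$, (7) places it between $T^{-C}\exp(-\lambda T^{1-\epsilon})$ and $1$, so $F_T(\lambda)\to0$. For $\lambda<0$, Jensen's inequality gives $F_T(\lambda)\le\lambda\,\mathbb E|v_0|^2$. This proves (d). ∎

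## VI. Conclusions

For one series, raising the degree of a lag-one polynomial potential bounded below never yields long memory. For several series, the degree and the lag already used in [4] suffice. Reading the coordinates of our example in turn also gives a single series with seasonal constraints of finite range.

The example marks a limit of perturbation theory as well. Its first-order cumulant expansion predicts the excess free energy $\lambda\,\mathbb E|v_0|^2$, whereas the true limit is zero for every $\lambda>0$.

The construction uses many series and specially chosen constraint values, and we do not claim that it is a practical estimator. It leaves open the smallest number of series needed, and whether one series can have long memory under finitely many non-seasonal polynomial constraints at longer lags.

## Appendix: Proof of Proposition 6

Constants may depend on $N$. From Step 2 onwards, those denoted by $C$ or implicit in asymptotic notation may also depend on $\ell$. We always have $r\ge A^{-qN}/2$.

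**Step 1: errors are rare.** A step that is not a reset is an *error* if at least one of the following holds:

1. $|(\eta_1,\eta_2)|>L^J$.
2. It is a wrap with $|a-c|>1/2$.
3. $c^2>\ell A^4$.

All other counts and wraps are *regular*. Put $\Gamma=(J-q-1)N$. For large $\ell$, we claim that

$$\mathbb E_z\big[L(z')^\Gamma;\ \text{error}\big]\le r(z)/L(z).\tag{A1}$$

Without a reset, $L(z')\le CL(z)(1+|\eta|^2)$. The noise has a finite moment of order $2\Gamma+N<2JN-1$, so the first kind of error contributes at most $CL^{\Gamma-JN}$. For the second kind, $\rho^N\le(4L^{-J})^N$. For the third, $L\le3c^2$ and $g\ge|c|^{2J}$, so $1-r\le(L/3)^{-JN}$. The total is at most $CL^{\Gamma-JN}\le2CL^{-N}r$, which proves (A1).

**Step 2: regular motion.** A *stretch* is a maximal sequence of states joined by regular steps. A *run* is a sequence of counts within a stretch, together with the wrap that ends it, if there is one.

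A regular step perturbs $(a,c)$ by at most $L^{-2J}$, and a regular count increases $c$ by at least $1/2$. For large $\ell$, the total perturbation in a run is thus at most

$$\sum_jL_j^{-2J}\le(\min_jL_j)^{-J}\sum_j\frac1{\ell+c_j^2}\le(\min_jL_j)^{-J}\le\frac1{100}.\tag{A2}$$

Each of the first two runs changes $a$ by at most $0.51$. After the first wrap, $c$ stays within $0.02$ of an integer. After the second, $a$ is within $0.03$ of an integer $n$. Later regular wraps require $|a-c|\le1/2$, so they restore this same integer.

Hence a stretch starting at $z_0$ has $|a_j-a_0|\le2$ throughout. Since errors of the third kind are absent, $L_j\le CA_0^4$ for $j\ge1$, and every run has length at most $CA_0^2$. The lower bound on $r$ shows that the number $\theta$ of states in the stretch satisfies

$$\Pr(\theta>t\mid z_0)\le\exp\big(-tA_0^{-qN}/C\big).\tag{A3}$$

**Step 3: stationarity and moments.** Resets split the chain into independent, identically distributed cycles. Consider one cycle $z_0,\dots,z_{\tau-1}$. From now on, $\theta$ is the length of its first stretch.

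In any stretch, the expected sum of $r(z_j)$ is the probability that it ends in a reset, and so is at most one. By (A1) and induction, the state $z^{(i)}$ following the $i$th error of the cycle satisfies

$$\mathbb E\big[L(z^{(i)})^\Gamma;\ \text{an $i$th error occurs}\big]\le2^{-i}.\tag{A4}$$

Since $qN(\kappa+2)=(\gamma+q)N\le\Gamma$, (A3), (A4) and Minkowski's inequality give

$$\mathbb E(\tau-\theta)^{\kappa+2}<\infty.\tag{A5}$$

A stretch starting at $z$ contributes at most $C(L(z)^{k'}+A(z)^{4k'+qN})$ to $\mathbb E\sum_{j<\tau}L_j^{k'}$. Take $N>4k'+J$. The first stretch then has a finite contribution, by the reset density and $\gamma>q$. The others have a finite total contribution by (A4).

In particular, $\mathbb E\tau<\infty$. The cycle formula $\mathbb E_\pi f=\mathbb E\sum_{j<\tau}f(z_j)/\mathbb E\tau$ defines a stationary law with the required moments for $a$ and $c$. The coordinate $s$ is either a reset value or at most $1+|\eta_3|$ in absolute value, so it has these moments too.

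**Step 4: lifetimes.** Let $W_n$ be the event that $|c_0|\le A_0^{-2J}$, the first $n$ steps are regular counts, and the next is a regular wrap.

Outside $\bigcup_nW_n$ there are two possibilities. Either $|c_0|>A_0^{-2J}$, which has conditional probability at most $CA_0^{-JN}$ given $a_0$, or the first stretch has no wrap and $\theta\le CA_0^2$. By (A3), for large $N$, both give a finite contribution to $\mathbb E\theta^{\kappa+2}$. They contribute $O(t^{-\kappa-2})$ to $\Pr(\theta>t)$.

On $W_n$ we have $|a_0-n|\le2$. Write $a_0=n+x(2n^2)^{-J/2}$ and let $n\to\infty$. After $n$ regular counts, (A2) gives

$$a-c=a_0-n+O(n^{-2J}),\qquad L=2n^2(1+O(1/n)).$$

The probability of wrapping at this point tends to $1/(1+x^{2N})$, and is bounded by $C/(1+x^2)$.

Whenever $|a-n|\le4$ and $|c|\le n+1$, we have $r=(1+o(1))n^{-2qN}$, and (A1) bounds the error probability by $r/L$. For fixed $x$, an earlier wrap would be an error. So, with probability tending to one, the first $n$ steps are regular counts and the next step is regular. The density of $a_0$ near $n$ is asymptotic to a constant times $n^{J-1-2\gamma N}$. Dominated convergence gives

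$$\Pr(W_n)\sim b\,n^{-2\gamma N-1},\qquad b>0.\tag{A6}$$

After $W_n$, the pair $(a,c)$ follows the loop $(n,0),(n,1),\dots,(n,n),(n,0),\dots$ to within $O(n^{-2J})$. This bound is uniform over laps, because each wrap overwrites both coordinates. The loop can be left only by a reset, an error, or a failure to wrap at $(n,n)$. The last event has probability at most $\rho^{-N}=O(n^{-2JN})$.

The probability of leaving the loop is therefore $(1+o(1))n^{-2qN}$ per step. Throughout the stretch, on or off the loop, the reset probability is at least $(1-o(1))n^{-2qN}$. Uniformly in $t$, it follows that

$$\Pr(\theta>t\mid W_n)=\exp\big[-(1+o(1))(t-n-1)_+\,n^{-2qN}\big].$$

We sum this against (A6). By (A3), any bounded range of $n$ contributes an exponentially small amount. Comparing the rest with an integral gives

$$\Pr(\theta>t)\sim b\int_0^\infty u^{-2\gamma N-1}e^{-tu^{-2qN}}du=b'\,t^{-1-\kappa},\qquad b'>0.$$

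By (A5), $\Pr(\tau>t)$ has the same asymptotics. Hence

$$\mathbb E(\tau-t)_+\sim\mathbb E(\theta-t)_+\sim(b'/\kappa)\,t^{-\kappa}.\tag{A7}$$

By (A3), the event $\{\theta>T,\ A_0^{qN}<\sqrt T\}$ has probability at most $e^{-\sqrt T/C}$. Thus $\{\theta>T,\ A_0^{qN}\ge\sqrt T\}$ has probability of order $T^{-1-\kappa}$. A stationary chain starts a cycle at time $1$ with probability $1/\mathbb E\tau$, so (7) follows with $\epsilon=1/(4qN)$.

**Step 5: the autocovariance.** The coordinate $s$ affects neither $(a,c)$ nor the choice of moves. Its law is invariant under a change of sign within any one cycle. Hence $\mathbb Es_0=0$, and pairs of times separated by a reset contribute nothing to the covariance.

Let $\mathcal F$ record the moves and the path of $(a,c)$. In the stationary chain,

$$\mathbb E\,s_0s_t=\frac1{\mathbb E\tau}\,\mathbb E\sum_{j\ge0}1_{\{j+t<\tau\}}\,m_j,\qquad m_j=\mathbb E[s_js_{j+t}\mid\mathcal F],$$

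where the right side refers to a single cycle. The conditional fourth moments of $s_j$ are uniformly bounded, and so are the $m_j$.

Discard the terms with $j+t\ge\theta$, with $j<\sqrt t$, with $j+t>t^2$, or with $A_0^{qN}<\sqrt t$. Their expected number is $o(t^{-\kappa})$, by (A3), (A7) and the tail of $\tau$.

For the remaining terms, $L\ge t^{1/(2qN)}/C$ throughout the first stretch. The conditional probability that $|\eta_3|>L^J$ at any of its first $t^2$ steps is at most $Ct^{2-J/(2q)}$, which tends to zero. Outside this event, $s$ follows $\phi$ with perturbations that tend uniformly to zero.

The fixed points $\pm1$ of $\phi$ are attracting, and their basins are the two open half-lines. Since $s_0\ne0$ almost surely, both $s_j$ and $s_{j+t}$ approach $\operatorname{sign}(s_0)$, uniformly over the remaining terms. The fourth moment bound then gives $m_j\to1$ uniformly. By (A7),

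$$\mathbb E\,s_0s_t\sim\frac{b'}{\kappa\,\mathbb E\tau}\,t^{-\kappa}.\qquad ∎$$
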